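# Does Fault Tolerance Have to Grow with a QNN? Constant Space and Time Overhead for Repeated Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a quantum neural network (QNN) on noisy hardware requires synthesized rotations, distilled magic states, and error correction. The known end-to-end overheads grow with the size of the computation and with the accuracy demanded of it. We show that this growth can be removed. The only feature of training we use is that one circuit is executed many times. Below a constant noise threshold, any circuit of arbitrary one- and two-qubit gates can be executed polylogarithmically many times, or more, with constant overhead in qubits, in total operations, and, apart from an additive start-up delay, in depth. The constant covers every quantum operation, including idling and rotation synthesis. Connectivity is unrestricted, and classical processing is noiseless, polynomial-time, and not charged. The best general theorem has logarithmic overhead, which has been conjectured to be essentially optimal. Our proof combines sparse multiplication codes from a Hilbert modular surface, constant-depth switching among their threefold products, and a queueing scheme for rotations. It follows that fault-tolerant parameter-shift training costs a constant multiple of ideal training.

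## 1 Introduction

Anonymous (2026) asks how much fault tolerance a QNN needs. That work ties synthesis precision to a stationarity target $\Delta$ and finds a cost of order $\log(1/\Delta)$ T gates per rotation, which mixed synthesis halves. It takes logical Clifford gates to be perfect. Protecting them costs a further logarithmic factor under the best general threshold theorem (Han & Liu, 2026).

The same work records that one gradient step of a six-qubit model runs 6,944 circuits with hundreds of shots each. There, repetition multiplies the cost of fault tolerance. We use it to share that cost, by storing the same qubit of many executions in one code block. Every gate then acts identically on the whole block. For the overhead to be constant, the block needs constant rate, sparse checks, and a nonlinear gate. **RQ1**: Can a sparse code of constant rate support multiplication in an accessible logical basis?

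No single code has a universal set of transversal gates, so the data must move between codes. **RQ2**: Can this be done in constant depth at a constant noise rate? QNNs also need arbitrary angles. The cheap ways to apply them take a random number of attempts, and a block that waits for its slowest execution loses a growing factor. **RQ3**: Can arbitrary angles be applied while all executions keep a fixed schedule? Finally, **RQ4**: What does training cost once all of this is counted?

Our contributions are as follows:

1. **From modular forms to sparse multiplication.** We construct constant-rate multiplication complexes with the expansion that fault tolerance needs (Lemma 1).
2. **From multiplication to universal gates.** We implement a universal gate set on all executions in constant depth and at constant rate (Proposition 1).
3. **From a finite gate set to arbitrary angles.** We compile arbitrary gates with constant overhead and a layout that does not depend on the angles (Proposition 2).
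4. **From circuits to training.** We obtain a constant-overhead threshold theorem for repeated circuits (Theorem 1) and apply it to training (Corollary 1).

## 2 Related Work

**A. Overhead of fault tolerance:** Constant space overhead is due to Gottesman (2014) and Fawzi et al. (2018). For circuits of size $N$, Nguyen & Pattison (2025) combine it with time overhead $\log^{1+o(1)}N$ and conjecture that the exponent is optimal. They attribute the logarithm to connectivity, with a remaining factor $\log^{o(1)}N$ per gate. Han & Liu (2026) reach $O(\log N)$. Constant overhead is known for memory and certain Clifford operations (Bharti et al., 2026). The idea of batching executions in a high-rate code appears in Xu et al. (2025) and Chang et al. (2026).

**B. Codes with non-Clifford gates:** We take the cup-product construction of CCZ gates from Golowich & Lin (2025) and Breuckmann et al. (2024). Switching among product codes follows Bombín (2016), Golowich & Guruswami (2025), and Tan et al. (2025). Tan & Zhu (2026) give sparse multiplication codes of almost linear dimension. Li et al. (2026) give good quantum LDPC codes with linearly many logical CCZ gates, and we claim no priority for codes of that kind. We build a separate family because switching needs logical bases that sparse maps preserve. Evaluation at supersingular points goes back to Tsfasman et al. (1982). Dinur et al. (2023) and Kopparty & Tamo (2026) use algebraic functions to beat the constraint-counting bound for Tanner codes.

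**C. Rotation synthesis:** We use angle doubling (Jones et al., 2012), Hamming-weight phasing (Gidney, 2018), and delayed measurement (Fowler, 2012). Zhang et al. (2026) compile $G$ arbitrary gates into $O(G)$ adaptive gates at inverse-polynomial error. Their theorem counts noiseless gates, and does not bound depth or idling.

**Positioning:** To our knowledge, no earlier scheme has constant space and time overhead for universal circuits, even for repeated executions over a finite gate set.

## 3 Method

**Circuits:** A *location* is a preparation, gate, measurement, or idle step of a live qubit. A circuit has *size* $N$ (locations), *width* $W$ (simultaneously live qubits), and *depth* $D$. An *ideal circuit* uses arbitrary one- and two-qubit gates, and prepares and measures qubits in the computational basis. The prepared bit values are its classical input.

**Noise:** A *physical circuit* has a fixed layout, unrestricted connectivity, and a fixed finite gate set. A noiseless classical controller reads outcomes and selects the gates at designated locations. As in Gottesman (2014), its running time is not added to the depth. Noise is *local stochastic* of rate $p$: any $r$ given locations are all faulty with probability at most $p^r$. An adversary with quantum memory acts arbitrarily at faulty locations.

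**Basic circuits:** Our intermediate language uses qudits indexed by a fixed finite field $\mathbb F$ of characteristic 13, with a nontrivial additive character $\chi$. A *basic circuit* uses:

- preparation of $|0\rangle$ and computational-basis measurement;
- the Fourier transform and the additions $|x,y\rangle\mapsto|x,y+cx\rangle$;
- the gate $\mathrm{CCZ}:|x,y,z\rangle\mapsto\chi(xyz)|x,y,z\rangle$;
- Pauli operators chosen by the controller.

We first compile a batch of ideal executions into one basic circuit. We then run many executions of that basic circuit as the *lanes* of shared code blocks.

## 4 Theoretical Analysis

Throughout, $\lambda$ is a large integer, eventually logarithmic in the size and inverse error. Appendix A collects the conventions on complexes.

**A. Sparse multiplication** *(answers RQ1)*

A linear or bilinear map is *sparse* if each basis vector occurs in $O(1)$ of its nonzero coefficients. A *seminorm* on an $\mathbb F$-vector space $V$ is a subadditive $\nu\ge0$ with $\nu(0)=0$ and $\nu(cx)=\nu(x)$ for $c\ne0$. A matrix $h$ is *expanding* if, for every $(V,\nu)$ and every $V$-valued vector $x$ with at most $\lambda$ nonzero entries,

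$$\sum_j\nu(x_j)\le C\sum_i\nu\big((hx)_i\big).\tag{1}$$

This is a vector-valued form of the $\ell_1$ property of Berinde et al. (2008).

***Lemma* 1** (Multiplication complexes)**.** *There is a fixed field $\mathbb F$ such that, for every $\lambda$, there are complexes $\mathcal A,\mathcal N$ in degrees $0,1$ of total dimension $n\le\lambda^{O(1)}$, a set $I$ of $\Omega(n)$ coordinates common to $\mathcal A^0$ and $\mathcal N^0$, and a sparse chain map $\mu:\mathcal A\otimes\mathcal A\to\mathcal N$, satisfying:*

- *(i) both differentials and their transposes are sparse and expanding;*
- *(ii) restriction to $I$ is an isomorphism $H^0(\mathcal A)\to\mathbb F^I$, and $\mu(x\otimes y)_i=x_iy_i$ for $x,y\in\mathcal A^0$ and $i\in I$;*
- *(iii) every value of $\mu$ in degree one is a coboundary.*

*(Proof: Appendix B.1.)*

Property (iii) keeps the unused logical qudits of the product codes from interacting with the lanes.

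**B. Universal gates at constant overhead** *(answers RQ2)*

Write $|e|$ for Hamming weight.

***Lemma* 2** (Filling)**.** *Let $Q$ be a tensor product of at most three two-term complexes with sparse, expanding differentials. If $e$ lies below the top degree and $|e|\le c\lambda$, there is $b$ with $|b|\le C_0|e|$ and $|e-db|\le C_0|de|$ (Proof: Appendix B.2).*

Form a bounded-degree graph on the bases of $\mathcal A$ and $\mathcal N$ by joining vectors that share a nonzero coefficient of a differential or of $\mu$. *Sites* are triples of its vertices. Two sites are adjacent if they are equal or adjacent in each coordinate. The *local weight* $\|E\|$ of a set of sites is the largest $|E\cap K|$ over connected sets $K$ of at most $\lambda$ sites (cf. Quintavalle et al., 2021). For a vector or Pauli operator, we use the sites in its support.

***Lemma* 3** (Decoding)**.** *Let $Q$ be a product of three factors from $\{\mathcal A,\mathcal N,\mathcal A^*,\mathcal N^*\}$. Let $e$ lie below the top degree, with $\|e\|\le c\lambda$. From $de$ one can compute, in time $2^{O(\lambda)}$, a vector $\hat e$ such that $e-\hat e=db$ for some $b$ with $\|b\|\le C\|e\|$ (Proof: Appendix B.3).*

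***Proposition* 1** (Basic circuits)**.** *There is a constant $p_0>0$ such that, for every large $\lambda$, some $k\le\lambda^{O(1)}$ has the following property. Any $k$ executions of a basic circuit of size $N$, width $W$, and depth $D$ are simulated by a physical circuit of size $O(kN)$, width $O(kW)$, and depth $O(D)$. At noise rate $p\le p_0$, the total-variation error is at most $N\lambda^{O(1)}2^{-\lambda}$ (Proof: Appendix B.4).*

**C. Arbitrary angles** *(answers RQ3)*

Let $|\theta\rangle=(|0\rangle+e^{i\theta}|1\rangle)/\sqrt2$, regarded as a qudit state.

***Lemma* 4** (Angle factory)**.** *For some $R_1\le\lambda^{O(1)}$, a basic circuit of size $O(R_1)$ has $R_1$ output slots, each either flagged empty or holding an unentangled copy of $|\theta\rangle$. Each slot is empty with probability at most $1/2$. The total error is $\lambda^{O(1)}2^{-\lambda}$, and the layout does not depend on $\theta$ (Proof: Appendix B.5).*

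***Proposition* 2** (Compilation)**.** *For some $R\le\lambda^{O(1)}$, any $R$ executions of an ideal circuit of size $N$, width $W$, and depth $D$ are simulated within error $N\lambda^{O(1)}2^{-\lambda}$ by a basic circuit of size $O(RN)$, width $O(RW)$, and depth $O(D)+\lambda^{O(1)}$ (Proof: Appendix B.6).*

**D. Cost of training** *(answers RQ4)*

***Theorem* 1** (Constant overhead for repeated circuits)**.** *There are constants $p_0>0$ and $C$ and a finite gate set with the following property. Take any ideal circuit of size $N$, width $W$, and depth $D$, any $\delta\in(0,1/2)$, and any $M\ge C\log^C(MN/\delta)$. There is a physical circuit with*

$$\text{size}\le CMN,\qquad\text{width}\le CMW,\qquad\text{depth}\le CD+C\log^C(MN/\delta)\tag{2}$$

*whose output, under local stochastic noise of rate at most $p_0$, is within total variation $\delta$ of $M$ independent ideal executions. The executions may have different classical inputs. The layout does not depend on the values of the gates, and the controller runs in time $\mathrm{poly}(MN/\delta)$ (Proof: Appendix B.7).*

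Now consider a QNN circuit of size $N$ with $P$ parameters, trained by the parameter-shift rule for $T$ updates with batch size $B$ and $S$ shots. Ideal training uses $N_{\rm tot}=TB(2P+1)SN$ locations.

***Corollary* 1** (Training)**.** *If $(2P+1)S\ge C\log^C(N_{\rm tot}/\delta)$, the whole training history can be reproduced within total variation $\delta$, for any classical optimizer, using $O(N_{\rm tot})$ noisy physical locations. Suppose ideal training of the mean-squared loss, with predictions and labels in $[-1,1]$, achieves $\mathbb E\|\nabla L\|^2\le\Delta^2$. Then $\delta=\Delta^2/(16P)$ gives $\mathbb E\|\nabla L\|^2\le2\Delta^2$ on noisy hardware (Proof: Appendix B.7).*

The target $\Delta$ therefore sets how many executions must run together, and has no effect on the cost per gate. The lower bound of Anonymous (2026) does not apply, because it concerns rotations synthesized one at a time.

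## 5 Limitations and Conclusion

**Limitations:** The result is asymptotic, its constants are very large, and we report no experiments. It needs nonlocal connectivity. Classical processing is polynomial but uncharged, whereas Nguyen & Pattison (2025) allow only constant classical depth per step. The theorem does not reduce the overhead of a single execution, so it does not settle their conjecture.

**Conclusion:** Once a circuit is repeated polylogarithmically often, protecting it and synthesizing its gates together cost a constant factor. Gradient estimation supplies this repetition, as do sampling tasks and expectation estimation by repeated measurement.

# Appendix

## A Notation and Conventions

The letters $c,C$ and all implied constants are absolute, and may change between occurrences. Complexes are based cochain complexes over $\mathbb F$, with differential $d$, cocycles $Z^i$, coboundaries $B^i$, and cohomology $H^i$. The dual of a complex in degrees $0,1$ lies in degrees $-1,0$ and has the transposed differential, up to sign. Tensor products use the usual Koszul signs. Shifting degrees, or identifying the dual of a product with the product of duals, changes only signs of basis vectors.

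The code of a complex $Q$ has one qudit per basis vector of $Q^0$. Its logical states are $|\ell\rangle\propto\sum_{z\in\ell}|z\rangle$ for $\ell\in H^0(Q)$. Shift (X) errors are vectors in $Q^0$, and phase (Z) errors are vectors in $(Q^*)^0$. In both cases coboundaries act trivially.

## B Supporting Theory and Proofs for Section 4

### B.1 Proof of Lemma 1

**Question (RQ1).** Local codes that leave room for multiplication impose more checks than there are symbols. Why do any codewords survive?

**Answer.** On a suitable graph, modular forms satisfy all the checks.

We use the following classical facts. The prime 13 is inert in $\mathbb Q(\sqrt5)$. For $j\ge1$, let $Y_j/\overline{\mathbb F}_{13}$ be the Hilbert modular surface of this field with principal level $3^j$. Let $\omega$ be the determinant of its Hodge bundle.

- **(a)** $Y_j$ is smooth with canonical bundle $\omega^2$. The map $Y_j\to Y_1$ is finite étale of degree $\Theta(3^{6j})$ and is compatible with $\omega$. Negative powers of $\omega$ have no nonzero sections. The dimension of $H^0(Y_j,\omega^4)$ is at least that of the complex cusp forms of parallel weight 4 and this level (Rapoport, 1978; Chai, 1990), which is $\Omega(3^{6j})$ (Shimizu, 1963).
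- **(b)** The Hasse invariant is a section of $\omega^{12}$ whose divisor $\Sigma_j$ is the reduced supersingular locus. Its components are projective lines of self-intersection $-26$. Each line has $13^2+1=170$ crossings, and exactly two lines meet at each crossing (Bachmat & Goren, 1999; Goren, 2001).
- **(c)** Each connected component of the dual graph of $\Sigma_j$ is a quotient $\Gamma\backslash\mathcal T$ of the Bruhat–Tits tree at 13. Here $\Gamma$ consists of norm-one elements of a totally definite quaternion algebra over $\mathbb Q(\sqrt5)$, integral away from 13 and congruent to 1 modulo $3^j$ (Stamm, 1997; Kudla & Rapoport, 1999).

*Step 1: local codes.* Let $G$ be the dual graph of $\Sigma_j$. Its edge set $E$ has size $\Theta(3^{6j})$. Trivialize $\omega$ at the crossings of $\Sigma_1$ and pull back to $\Sigma_j$.

By adjunction, $\omega$ has degree 12 on each line $v$. Evaluating sections of $\omega^4|_v$ and $\omega^8|_v$ at the crossings gives generalized Reed–Solomon codes $C_v$ and $C'_v$, with parameters $[170,49]$ and $[170,97]$. Coordinatewise products satisfy $C_v\odot C_v\subseteq C'_v$. Both codes and their duals have distance at least three.

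A projective line has no nontrivial connected étale cover, so each line of $\Sigma_j$ maps isomorphically to a line of $\Sigma_1$. Only finitely many local codes occur, and they are defined over one finite field $\mathbb F$. Choose full-rank check matrices $h_v,h'_v$, and stack them into matrices $h,h'$ on $\mathbb F^E$.

*Step 2: rate.* Evaluation maps $H^0(Y_j,\omega^4)$ into $\ker h\otimes\overline{\mathbb F}_{13}$. A section vanishing at all crossings vanishes on every line, since $170>48$. Dividing it by the Hasse invariant gives a section of $\omega^{-8}$, which is zero. Evaluation is thus injective, and $\dim\ker h=\Omega(|E|)$. Choose $I\subseteq E$ so that restriction $\ker h\to\mathbb F^I$ is bijective.

*Step 3: girth.* Suppose $\gamma\in\Gamma\setminus\{1\}$ moves a vertex of $\mathcal T$ by distance $g$. Then $13^g\operatorname{trd}\gamma$ is integral. The number $2-\operatorname{trd}\gamma=\operatorname{nrd}(1-\gamma)$ is nonzero, is divisible by $3^j$, and lies in $[0,4]$ in both real embeddings. Hence $13^g3^{-j}(2-\operatorname{trd}\gamma)$ is a nonzero algebraic integer, which forces $13^g\ge3^j/4$. So $G$ has girth $\Omega(j)$.

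A graph of girth $g$ and average degree $a\ge2$ has at least $(a-1)^{\lfloor(g-1)/2\rfloor}$ vertices (Alon et al., 2002). We can therefore choose $j=O(\log\lambda)$ so that any $r\le2\lambda$ vertices span at most $\frac{341}{340}r$ edges. Integrating over level sets gives

$$\sum_{uv\in E}\min(t_u,t_v)\le\tfrac{341}{340}\sum_vt_v\tag{3}$$

for every $t\ge0$ supported on at most $2\lambda$ vertices.

*Step 4: expansion.* Let $x\in V^E$ have at most $\lambda$ nonzero entries. At vertex $v$, let $a_v$ and $t_v$ be the sum and maximum of $\nu(x_e)$ over incident edges. Let $s_v$ be the total seminorm of $h_vx$.

Since $C_v$ has distance at least three, some combination of its checks has coefficient one on the largest entry and zero on the second largest. The second largest is at least $(a_v-t_v)/170$. Thus $t_v\le s_v+\frac{169}{170}(a_v-t_v)$, and so

$$t_v\le s_v+\tfrac{169}{339}a_v.\tag{4}$$

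Put $\rho=\frac{341}{340}\cdot\frac{338}{339}<1$. By (3) and (4),

$$\sum_va_v=2\sum_e\nu(x_e)\le2\sum_{uv}\min(t_u,t_v)\le3\sum_vs_v+\rho\sum_va_v.$$

This proves (1) for $h$.

For $h^{\mathsf T}$, take $y=(y_v)$ with at most $\lambda$ nonzero entries. Put $z_v=h_v^{\mathsf T}y_v$, and define $a_v,t_v$ from the entries of $z_v$. Now $z_v\in C_v^\perp\otimes V$, so (4) holds with $s_v=0$. Therefore

$$\sum_{e=uv}\nu(z_{u,e}+z_{v,e})\ge\sum_va_v-2\sum_{uv}\min(t_u,t_v)\ge(1-\rho)\sum_va_v.$$

Since $h_v$ has full rank, the total seminorm of $y_v$ is $O(a_v)$. This proves (1) for $h^{\mathsf T}$. Both arguments also apply to $h'$.

*Step 5: the complexes.* Let $\mathcal A$ have differential $h$. Take a constant $m$ such that $m|I|$ is at least the number of rows of $h'$. Let $\pi$ select from $(\mathbb F^E)^m$ one coordinate per row of $h'$, using distinct coordinates in the copies of $I$. Give $\mathcal N$ the differential

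$$(w,u)\longmapsto\big(h'w+\pi u,\ h^{\oplus m}u\big),\qquad w\in\mathbb F^E,\ u\in(\mathbb F^E)^m.$$

This matrix and its transpose are sparse and block triangular with expanding diagonal blocks, so they are expanding. Every vector $(s,0)$ is a coboundary, because $\pi$ is onto even when restricted to $\ker h^{\oplus m}$.

In degree zero, set $\mu(x\otimes y)=(x\odot y,0)$. At each vertex, the map $x\otimes y\mapsto h'_v(x\odot y)$ vanishes on $C_v\otimes C_v$. That space is the kernel of $x\otimes y\mapsto(h_vx\otimes y,\ x\otimes h_vy)$, so the first map factors through the second. These local factorizations define a sparse $\mu$ in degree one, with values of the form $(s,0)$, and make $\mu$ a chain map. Properties (i)–(iii) follow. □

### B.2 Proof of Lemma 2

Shift every factor to degrees $0,1$ and induct on the number of factors. One factor is (1) with $V=\mathbb F$.

Otherwise split off a factor with differential $h$, and call the remaining product $(Q',d')$. In degree $i$, write $e=(x,u)$, where $x$ has entries in $Q'^i$ and $u$ has entries in $Q'^{i-1}$. Then

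$$de=(d'x,\ s),\qquad s=hx-d'u.$$

For a constant $\eta>0$, give $Q'^i$ the seminorm $\nu(y)=\min_b(|y-d'b|+\eta|b|)$. The total seminorm of $hx$ is at most $|s|+\eta|u|$. By (1), there is $b_1$ such that $x'=x-d'b_1$ satisfies

$$|x'|+\eta|b_1|\le C(|de|+\eta|e|).$$

Put $u'=u-hb_1$. Then $|b_1|,|u'|\le C_\eta|e|$ and $d'u'=hx'-s$.

Degree $i-1$ is below the top of $Q'$. If $c$ is small enough in terms of $\eta$, induction applies to every entry of $u'$. It gives $b_2$ with $|b_2|\le C|u'|$ and $|u'-d'b_2|\le C|d'u'|$. Hence

$$e'=e-d(b_1,-b_2)=(x',\ u'-d'b_2),\qquad|e'|\le C_1(|de|+\eta|e|),$$

where $C_1$ does not depend on $\eta$.

Set $\eta=1/(4C_1)$. While $|e|>4C_1|de|$, replacing $e$ by $e'$ at least halves its weight and preserves $de$. The weights of the successive fillings form a geometric series, which proves both bounds. □

### B.3 Proof of Lemma 3

*Step 1: local weight.* Cut a traversal of a spanning tree of a connected set $K$ into pieces of at most $\lambda$ sites. This gives

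$$|K\cap E|\le(2|K|/\lambda+1)\,\|E\|.\tag{5}$$

Local weight is subadditive. By (5) and bounded degree, passing to the neighborhood of a set increases its local weight by at most a constant factor.

We need one more property. Suppose every connected component $K$ of a set $U$ has $|K|\le a|K\cap E|$, and $\|E\|\le\lambda/(4a)$. Let $J$ be connected with $|J|\le\lambda$, and let $u$ be the total size of the components meeting $J$. Applying (5) to their union with $J$ gives $u\le3a\|E\|+u/2$. Consequently,

$$\|U\|\le6a\|E\|,\qquad|K|\le6a\|E\|\ \text{ for every component }K.\tag{6}$$

*Step 2: the decoder.* We adapt the small-set-flip analysis of Fawzi et al. (2018). Call a nonzero vector a *cluster* if the closed neighborhood of its support is connected. Every vector splits into clusters whose differentials have disjoint supports.

Start from $s=de$. While some cluster $x$ with $|x|\le\lambda$ satisfies $|s-dx|\le|s|-|x|/C_0$, replace $s$ by $s-dx$. Output the sum $\hat e$ of these moves. There are $n^32^{O(\lambda)}$ candidates and $O(n^3)$ moves, which gives the running time.

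*Step 3: correctness.* Let $E$ be the support of $e$. Let $U$ be the closed neighborhood of $E$ and of the supports of all moves. Within a component $K$ of $U$, the moves have total weight at most $C_0$ times the initial syndrome weight in $K$. Thus $|K|\le C|K\cap E|$, and (6) gives $|K|\le C\|e\|$.

Let $r_K$ be the restriction of $e-\hat e$ to $K$. Lemma 2 gives $b_K$ such that $r'=r_K-db_K$ has $|r'|\le C_0|dr_K|\le\lambda$. If $r'\ne0$, one of its clusters $x$ has $|x|\le C_0|dx|$. Since $dx$ is a restriction of the final syndrome, $x$ would be a legal move. Hence $r_K=db_K$.

Delete the clusters of $b_K$ that have zero differential. The neighborhood of each remaining cluster meets $K$, and $|b_K|\le C|K|$. Adding these neighborhoods to $U$ preserves the hypothesis of (6), with a larger constant. So $b=\sum_Kb_K$ has $\|b\|\le C\|e\|$. □

### B.4 Proof of Proposition 1

**Question (RQ2).** How can the data change codes in constant depth?

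**Answer.** Adjacent product codes are joined by a sparse chain map. Each admits a one-round preparation of the state needed to teleport into it.

We store each physical qudit in $O(1)$ qubits, and begin each operation by resetting values outside $\mathbb F$. Qubit noise then becomes qudit noise of rate $O(p)$.

*Step 1: codes and lanes.* A *word* is a product of three factors from $\{\mathcal A,\mathcal A^*,\mathcal N^*\}$ in which $\mathcal A$ occurs once or twice. Degree zero is below the top of both a word and its dual. Lemma 3 therefore decodes both X and Z errors.

For $i\in I$, let $c_i\in H^0(\mathcal A)$ restrict to the unit vector $e_i$. In $H^0(\mathcal A^*)$ and $H^0(\mathcal N^*)$, use the classes $[e_i]$. They are independent, as pairing with $c_i$ or $\mu(c_i\otimes c_i)$ shows.

By the Künneth formula, $H^0(Q)=H_{\rm main}\oplus H_{\rm junk}$. Here $H_{\rm main}$ is the product of the three degree-zero cohomologies, and $H_{\rm junk}$ collects the other summands. Products of the chosen classes span $k=|I|^3$ lanes in $H_{\rm main}$. A block has $O(n^3)=O(k)$ qudits. We keep the main register supported on the span of the lanes, and allow any junk state.

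Each wire of the basic circuit is stored in $Q_0=\mathcal A\otimes\mathcal A\otimes\mathcal A^*$. Each location becomes a constant-depth gadget, with $O(1)$ qudits per site and gates only between equal or adjacent sites. Until Step 7, assume that faults are Paulis and that the faulty sites of each gadget have local weight at most $\alpha\lambda$. Call an error *fresh* if its local weight is $O(\alpha\lambda)$ regardless of the incoming errors.

*Step 2: preparation.* Suppose $Q$ has two unstarred factors, so degree one is below the top. Prepare the uniform superposition on $Q^0$ and measure $dx$ once. Up to fresh errors, outcome $y$ leaves the uniform superposition over $\{x:dx=y-\sigma\}$, where $\sigma$ is fresh.

Since $dy=d\sigma$, Lemma 3 gives $\hat\sigma$ with $\sigma-\hat\sigma=db$ and $b$ fresh. Solve $dx_0=y-\hat\sigma$ and shift by $-x_0$. The state is now uniform over $Z^0-b$. We have prepared $\sum_\ell|\ell\rangle$ with fresh errors.

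If $Q$ has two starred factors, do this for $Q^*$ and apply Fourier transforms. This prepares the logical state $|0\rangle$ of $Q$, because $Z^0(Q^*)=B^0(Q)^\perp$.

*Step 3: switching.* Keeping the coordinates in $I$ in degree zero defines sparse chain maps $\mathcal A\to\mathcal A^*$ and $\mathcal A\to\mathcal N^*$. Applying one of them to a single factor gives $f:Q\to Q'$, from a word with two copies of $\mathcal A$ to a word with one. The induced map $f_*$ is injective on the main summand, is the identity on lanes, and sends junk to junk.

- *Forward switch.* Prepare $|0\rangle$ in $Q'$. Add $f$ of the data block to it, and measure the data block in the Fourier basis. This sends $|\ell\rangle$ to $\chi(y\cdot\ell)|f_*\ell\rangle$ up to a constant. Lemma 3 recovers the class of $y$, and a Pauli removes the phase on the lanes.
- *Backward switch.* Prepare $\sum_\ell|\ell\rangle$ in $Q$. Subtract $f$ of it from the data block in $Q'$, and measure the data block. Lemma 3 recovers a class $m$. The state $|\ell'\rangle$ becomes the sum of $|\ell\rangle$ with $f_*\ell=\ell'-m$. Injectivity on the main summand shows that one known shift restores the lanes.

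Both switches act as the identity on lanes, tensored with an operator on junk. The six patterns of stars form a cycle under switching, and one lap changes every factor. Any word can therefore be reached from any other in $O(1)$ switches.

After a forward switch the Z error is fresh. After a backward switch the X error is fresh, and the Z error is a fresh error plus a sparse image of the incoming Z error. Thus *a forward switch followed by a backward switch leaves only fresh errors.*

*Step 4: linear gates.* Additions and Paulis are transversal. Measurement is transversal measurement followed by Lemma 3. Preparation of $|0\rangle$ is Step 2. Transversal Fourier transforms carry $Q_0$ to the word $Q_0^*$. They apply the Fourier transform to every lane, because $(c_i)$ and $([e_i])$ are dual bases.

*Step 5: CCZ.* Pairing $\mu$ with $\mathcal N^*$ gives a sparse chain map $\tau:\mathcal A\otimes\mathcal A\otimes\mathcal N^*\to\mathbb F$. By Lemma 1(iii), the induced form on cohomology vanishes unless all three degrees are zero. By Lemma 1(ii), $\tau(c_i,c_j,[e_l])$ is one if $i=j=l$ and zero otherwise.

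Switch the three blocks to

$$Q_1=\mathcal N^*\otimes\mathcal A\otimes\mathcal A,\qquad Q_2=\mathcal A\otimes\mathcal N^*\otimes\mathcal A,\qquad Q_3=\mathcal A\otimes\mathcal A\otimes\mathcal N^*.$$

Applying $\tau$ in each of the three positions gives a sparse chain map $\Theta:Q_1\otimes Q_2\otimes Q_3\to\mathbb F$. On degree-zero cocycles, $\Theta$ depends only on their classes. It vanishes if any argument is junk, and equals $\sum_{l\in I^3}x_ly_lz_l$ on lanes.

The constant-depth diagonal circuit $\chi(\Theta(x,y,z))$ therefore applies CCZ in every lane. It turns a Pauli error into a sum of Pauli errors supported in the neighborhood of the original.

*Step 6: errors do not accumulate.* End every gadget that has output by returning to $Q_0$ and performing a forward and a backward switch. Suppose incoming errors have local weight at most $\beta\lambda$. All intermediate errors then have local weight at most $C(\alpha+\beta)\lambda$. Provided this is within the range of Lemma 3, outgoing errors have local weight at most $C_2\alpha\lambda$, with $C_2$ independent of $\beta$. Set $\beta=C_2\alpha$ and take $\alpha$ small.

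*Step 7: general faults.* Let $\mathcal V$ be the span of encoded states carrying Pauli errors of local weight at most $\beta\lambda$ in each block. By Lemma 3, two such errors with the same syndrome agree up to a stabilizer and a phase. Hence $\mathcal V\cong\mathcal H_{\rm lanes}\otimes\mathcal H_{\rm rest}$, where the rest holds junk and syndromes. Include the adversary's memory in the rest.

Fix one layer of gadgets, its measurement record, and the adversary's Kraus operators. Expand each fault in Paulis, with coefficients acting on the adversary's memory. By Steps 2–6, each term maps $\mathcal V$ into the corresponding output space as $K\otimes K'$. Here $K$ is the ideal Kraus operator for the decoded outcomes, so it is the same for all terms. Their sum has the same form. Trace preservation then shows that the lanes undergo exactly the ideal layer, with the ideal outcome probabilities.

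Finally, there are $n^32^{O(\lambda)}$ connected sets of at most $\lambda$ sites. A gadget violates the fault assumption with probability at most $n^32^{O(\lambda)}(Cp)^{\alpha\lambda}$. This is at most $n^32^{-\lambda}$ for $p$ below a constant $p_0$. A union bound over gadgets completes the proof. □

### B.5 Proof of Lemma 4

Conjugating CCZ by a Fourier transform gives a Toffoli gate. Basic circuits can therefore perform reversible classical computations and apply phases $\chi(f(x))$. The controller can steer these operations by loading values into ancillas with Paulis. None of this changes the layout.

*Step 1: attempts.* To apply $e^{i\theta z}$ to a bit $z$, XOR it into $|\theta\rangle$ and measure that register. The result is $e^{i\theta z}$ or $e^{-i\theta z}$ up to a global phase, each with probability $1/2$ regardless of the state. After $j$ wrong signs, the next attempt uses $|2^j\theta\rangle$.

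*Step 2: one state.* Put $a_0=1/2$, $a_1=e^{i\theta}/2$, and $a_x=0$ for the other $x\in\mathbb F$. Each $a_x$ is a convex combination of thirteenth roots of unity. Splitting $y\in\mathbb F^\lambda$ into thirteen intervals gives a function $f$, computed by comparisons, with

$$\mathbb E_y\,\chi(f(x,y))=a_x+O(2^{-\lambda}).$$

Apply this phase to the uniform superposition, measure $y$ in the Fourier basis, and accept on zero. This succeeds with constant probability and yields $|\theta\rangle$ within $O(2^{-\lambda})$. A constant number of repetitions reduces the failure probability to $\epsilon_0=1/1323$. The size is $V_0=\lambda^{O(1)}$, and $\theta$ enters only through the interval endpoints. Treat these states as exact for now.

*Step 3: recursion.* Put $b=2^{20}$. A level-$r$ factory has $b^r$ slots, each empty with probability at most $\epsilon_0$. Level zero is Step 2.

Level $r$ consists of $b^{r-1}$ constant-size blocks. Each block prepares $b$ bits in uniform superposition, by testing $x\in\{0,1\}$ on uniform qudits. It repeats often enough to fail with probability at most $\epsilon_0/3$. It then computes their 21-bit Hamming weight, applies angle $2^i\theta$ to weight bit $i$ with up to 21 attempts, and uncomputes. Success gives $|\theta\rangle^{\otimes b}$. On failure, the block is discarded and its slots are flagged.

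A block needs 441 resource states. Supply each from two independent level-$(r-1)$ factories, each of which sends one slot to every block and finishes just in time. A block fails with probability at most

$$\epsilon_0/3+21\cdot2^{-21}+441\epsilon_0^2\le\epsilon_0.$$

The size satisfies $V_r\le Cb^r+882V_{r-1}$. Since $882<\sqrt b$, we have $V_r=O(b^r+b^{r/2}V_0)$. Take the least $R_1=b^r\ge V_0^2$. At most $R_1$ approximate level-zero states are used, which gives the error bound. □

### B.6 Proof of Proposition 2

**Question (RQ3).** Some executions need many attempts at a rotation. Why need the others not wait?

**Answer.** The rotation is completed on a separate qudit while the data moves on. Few such qudits are very late, so they fit in geometrically shrinking buffers.

*Step 1: normal form.* Embed each qubit in a qudit. Two-qudit Clifford gates are generated by Paulis, quadratic phases, and Fourier transforms, so they have constant-size basic circuits.

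The Clifford conjugates of $|0\rangle\langle0|\otimes I$ span all Pauli operators. Choose from them a real basis $\Pi_1,\dots,\Pi_m$ of the Hermitian operators. By the inverse function theorem, the products $\prod_ae^{i\theta_a\Pi_a}$ cover a neighborhood of the identity. Every two-qudit unitary is a fixed power of an element of that neighborhood, and Newton's method finds the angles.

At constant cost, we may thus assume that the circuit consists of fixed Cliffords and rotations $e^{i\theta|0\rangle\langle0|}$.

*Step 2: tails.* Replace each rotation by an addition into a fresh *tail* qudit, $|x\rangle\mapsto|x,x\rangle$. Leave Pauli byproducts uncorrected and track them classically.

Suppose the byproduct shifts this wire by $a$ at the time of the rotation. Apply $e^{i\theta[x=a]}$ to the tail by repeated attempts, then measure the tail in the Fourier basis. This performs the rotation and adds a known Z byproduct. The shift $a$ depends only on tails in the rotation's causal past. Call a tail *ready* when all of those have been measured.

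Operations on a tail commute with later operations on the data, so they may be delayed. Their outcome probabilities do not depend on the data. Once all tails are measured, correcting the data outcomes gives the ideal distribution.

*Step 3: buffers.* Arrange $R=R_1R_2$ executions in $R_1$ columns of height $R_2=\lambda^3$. Divide time into constant-depth *ticks*, and apply data layer $t$ at tick $14t$.

For each rotation and column, create buffers $(r,j)$ for $0\le j\le r\le4\lambda$. Buffer $(r,j)$ exists for one tick. It holds unfinished tails of age $r$ that have had $j$ wrong signs. It has $2m_r$ slots, where

$$m_r=\lceil60R_2(4/5)^r\rceil+\lambda.$$

Corresponding slots in the $R_1$ columns share one factory for $|2^j\theta\rangle$. All slots within a column therefore have independent factories.

During a tick, each ready tail makes an attempt if its resource is present. A successful tail is swapped into an ancilla and measured. The others move to $(r+1,j)$ or $(r+1,j+1)$.

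For this move we use concentrators (Pinsker, 1973). These are bounded-degree bipartite graphs with $O(m)$ inputs and $2m$ outputs in which any $m$ or fewer inputs can be matched. Edge coloring implements any chosen matching in $O(1)$ layers of controlled swaps. The move works whenever at most $m_{r+1}$ tails remain.

*Step 4: overflow.* Fix a column, and analyze the process with unlimited buffers. It agrees with the real process until the first overflow. Conditional on the past, ready tails succeed independently, each with probability at least $1/4$ per tick. Their service times are thus dominated by independent geometric variables $\tau$ of parameter $1/4$. With $z=5/4$, we have $\mathbb Ez^\tau=5$.

For an upper bound, give every location such a variable. A location in layer $t$ finishes at most $\tau$ ticks after the later of tick $14t$ and the finishing times of its predecessors. It has at most two predecessors. Its delay beyond $14t$ is at most

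$$\Lambda=\max_{g_0,\dots,g_s}\Big(\sum_{i=0}^s\tau_{g_i}-14s\Big),$$

where the maximum is over backward paths from that location. Since $z^{14}>20$,

$$\mathbb Ez^\Lambda\le\sum_{s\ge0}2^s5^{s+1}z^{-14s}\le10,\qquad\Pr[\Lambda\ge r]\le10(4/5)^r.$$

These upper bounds are independent across executions in the column. A binomial variable $X$ satisfies $\Pr[X\ge m]\le2^{-m}$ for $m\ge6\mathbb EX$. Each buffer therefore overflows with probability at most $2^{-\lambda}$. Each tail outlives its last buffer with probability at most $10\cdot2^{-\lambda}$. A union bound, including factory errors, gives the stated total error.

*Step 5: cost.* For one rotation, all buffers and factories together have size

$$O\Big(R_1\sum_{r\le4\lambda}(r+1)m_r\Big)=O\big(R_1(R_2+\lambda^3)\big)=O(R).$$

The total size is $O(RN)$. Every rotation uses a time translate of the same layout, and at most $W$ rotations start together. The auxiliary width is therefore at most $W$ times the size of that layout, which is $O(RW)$. Starting the first factories and draining the last buffers adds $\lambda^{O(1)}$ to the depth. □

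### B.7 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Take $\lambda$ to be a sufficiently large constant multiple of $\log(MN/\delta)$. Apply Proposition 1 to the circuit of Proposition 2. This gives $kR\le\lambda^{O(1)}$ executions with size $O(kRN)$, width $O(kRW)$, and depth $O(D)+\lambda^{O(1)}$.

The hypothesis ensures $M\ge kR$. Running $\lceil M/(kR)\rceil$ copies in parallel gives (2), with total error at most $MN\lambda^{O(1)}2^{-\lambda}\le\delta$. Inputs and angles enter only through values loaded by the controller. Decoding takes $2^{O(\lambda)}=\mathrm{poly}(MN/\delta)$ time, and the other classical tasks are polynomial. □

*Proof of Corollary 1.* After each trainable rotation, insert rotations by $\pi/2$ and $-\pi/2$, controlled by two freshly prepared input bits. The $2P+1$ parameter-shift circuits for one example become a single ideal circuit of size $O(N)$ with different classical inputs.

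Apply Theorem 1 with $M=(2P+1)S$ and error $\delta/(TB)$. The layout does not depend on the angles, so the union bound over faults holds for the whole adaptive run. Outside that bad event, the compilation errors add over the $TB$ calls. This proves the first claim.

The parameter-shift rule bounds each partial derivative of a prediction by one. Hence $|\partial_jL|\le4$ and $\|\nabla L\|^2\le16P$. A total-variation change of $\delta$ alters its expectation by at most $16P\delta=\Delta^2$. □
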